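# A Phase Transition for Pattern Matching Fed with Its Own Output

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Sampled Pattern Matching* (SPM) predictor of Jacquet, Szpankowski and Apostol keeps a fraction $\alpha$ of the longest repeated suffix of a text and polls the symbols that followed it before. We ask what happens when it writes the text itself: starting from a seed of $n$ symbols, it draws one of the polled symbols, appends it, and repeats forever. For seeds from a source with exponentially fading memory we prove a phase transition at $\alpha_c=h_1/(h_1+\log V)$, where $h_1$ is the collision entropy rate and $V$ is the alphabet size. Below $\alpha_c$, with high probability, the generator matches the conditional probabilities of the source within $n^{-\nu}$ *at all future times*. Above $\alpha_c$ it loses its accuracy after $n^{\kappa+o(1)}$ steps, for an explicit $\kappa<1$. Under an additional entropy inequality, it falls into a permanent loop on the same time scale. For uniformly random seeds the boundary between writing forever and looping is $\alpha=\frac12$.

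**Index Terms:** Pattern matching, context selection, universal simulation, self-interacting processes, model collapse, Rényi entropy.

## 1 Introduction

A rule that forecasts a text can also write one. Shannon [15] imitated English by looking up the current context in a book and copying the next letter. A natural way to choose the context is to take the longest suffix that has occurred before, as in the Ehrenfeucht–Mycielski sequence [5] and in infini-gram language models [9]. A writer that always extends this match, however, only copies. Jacquet, Szpankowski and Apostol [7] shortened the match to a fraction $\alpha$ of its length, and analyzed the resulting SPM predictor on mixing sources for $\alpha>\frac12$.

We ask how much of the match must be discarded if the rule is to live on its own output. The answer has a sharp threshold $\alpha_c\le\frac12$ (Theorem 1). Below it, one finite sample supports an infinite simulation of the source. Above it, and so throughout the range studied in [7], the simulation fails before it is as long as the sample. Theorem 2 shows, for a large class of sources, that the generator then recites its seed in an endless loop.

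Several lines of work are close to this question. Universal simulation from a training sequence was developed in [10, 11] for outputs of prescribed length. The texture algorithm of Efros and Leung [4] also samples among nearly best matches, and its tendency to copy is known experimentally (cf. [1]). Levina and Bickel [8] proved consistency of a version of it on a bounded window. In these works the output does not join the training data.

Retraining on generated data is studied under the name of model collapse. Collapse of discrete and $n$-gram models is quantified in [13, 14, 16]. Gerstgrasser et al. [6] showed for linear regression that errors become summable when old data are kept, and our subcritical proof rests on a form of that principle. Those models have a fixed order or dimension. Here the order is unbounded and is selected by the output itself, and the failure above $\alpha_c$ occurs although all data are kept. Chen and Wang [2], whose word "lock" we use, study when samplers for language models make a repetition loop permanent. Du and Tanaka-Ishii [3] give a qualitative dynamical model of a transition to looping. Finally, the role of collision entropy in long repeats is classical in the analysis of suffix trees [17]. We know of no earlier analysis of SPM as a generator, and of no exact threshold of this kind for a generator whose context is chosen by pattern matching.

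Section 2 defines the generator and states the results. Section 3 contains the proofs.

## 2 Main Results

### 2.1 Sampled Pattern Matching Generator

Let $\mathcal A$ be an alphabet of size $V\ge2$ and fix $0<\alpha<1$. For a word $v$, let $\bar v$ be its suffix of length $\lceil\alpha|v|\rceil$. Given a **seed** $X_1^n$, perform the following for $t=n,n+1,\dots$

1. Find the longest suffix of $X_1^t$ that also ends at some position $s<t$. Call its length $D_t$.
2. Let the **context** $W_t$ be the suffix of length $\lceil\alpha D_t\rceil$. Its occurrences ending before $t$ are the **markers**.
3. Let $\pi_t$ be the empirical distribution of the symbols that follow the markers. Draw $X_{t+1}$ from $\pi_t$.

The first two steps are those of [7], where the prediction is the mode of $\pi_t$.

**Example 1.** For the seed $0110100110$ the longest repeated suffix is $0110$. If $\alpha=\frac12$, the context $10$ has two markers, followed by $1$ and $0$, so the next symbol is a fair bit. If $\alpha=\frac34$, the context $110$ has one marker. Every later symbol is then forced, and the text is $(011010)^\infty$. ■

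The **locking time** $T_n$ is the least $T\ge0$ such that, for some $p\ge 1$, we have $X_{t+1}=X_{t+1-p}$ for all $t\ge n+T$. It is infinite if the text is not eventually periodic.

### 2.2 Phase Transition of the Generator

The seed is drawn from a stationary source $P$. We write $P(a|w)=P(wa)/P(w)$ and assume:

**(FM) Fading memory.** There are $b>0$, $B<\infty$ and $0<\rho<1$ such that for all words $u,w$ and symbols $a$,
$$P(a|w)\ge b,\qquad |P(a|uw)-P(a|w)|\le B\rho^{|w|}.$$

This covers memoryless sources and Markov sources of every order with positive transition probabilities. Using natural logarithms, put
$$\Lambda(\theta)=\lim_{k\to\infty}\frac1k\log\sum_{|w|=k}P(w)^{1-\theta}.$$
This is the pressure of a multiple of a Hölder potential, hence real analytic in $\theta$ [12, Ch. 4]. It is convex and increasing, with $\Lambda(0)=0$ and $\Lambda(1)=\log V$. The entropy rate is $h=\Lambda'(0)>0$. The collision entropy rate is $h_1=-\Lambda(-1)$, in the notation of [7]. Define $\kappa=\kappa(\alpha)>0$ and $\alpha_c$ by
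$$\Lambda(\kappa)=\frac{1-\alpha}{\alpha}\,h_1,\qquad \alpha_c=\frac{h_1}{h_1+\log V}.\tag{1}$$
Thus $\kappa>1$ below $\alpha_c$ and $\kappa<1$ above it. Since $h_1\le h\le\log V$, we have $\alpha_c\le\frac12$.

The **bias** of the generator at time $t\ge n$ is
$$e_t=\max_a|\pi_t(a)-P(a|X_1^t)|.$$
We write **whp** for "with probability tending to one as $n\to\infty$".

**Theorem 1.** *Let the source satisfy (FM).*

*(i) If $\alpha<\alpha_c$, there is $\nu>0$ such that, with probability $1-O(n^{-\nu})$,*
$$\sup_{t\ge n}e_t\le n^{-\nu}$$
*and every word occurs in the output. In particular, $T_n=\infty$.*

*(ii) If $\alpha>\alpha_c$, then for every $\varepsilon>0$ there is $\eta>0$ such that whp $e_t\le1/\log n$ for all $t\le n+n^{\kappa-\varepsilon}$, while $e_t>\eta$ for some $t\le n+n^{\kappa+\varepsilon}$.*

**Theorem 2.** *Let the source satisfy (FM), let $\alpha>\alpha_c$, and suppose that*
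$$(1-\alpha)\Lambda'(\kappa)<h.\tag{2}$$
*Then $\log T_n/\log n\to\kappa$ in probability. Whp the periodic part of the text extends back into the seed.*

The left side of (2) decreases strictly to zero as $\alpha$ increases to one. So (2) holds for every source when $\alpha$ is large enough, and it holds for all $\alpha>\alpha_c$ if $(1-\alpha_c)\Lambda'(1)\le h$.

**Example 2: Memoryless Sources.** Here $\Lambda(\theta)=\log\sum_ap_a^{1-\theta}$. For the uniform source (2) always holds, and whp
$$T_n=\infty\quad(\alpha<\tfrac12),\qquad T_n=n^{(1-\alpha)/\alpha+o(1)}\quad(\alpha>\tfrac12).$$
For the binary source with $p=\frac14$ we get $\alpha_c\approx0.404$ and $(1-\alpha_c)\Lambda'(1)\approx0.499<h\approx0.562$. This inequality improves as $p$ approaches $\frac12$. Hence $\alpha_c$ is the exact threshold for looping whenever $\frac14\le p\le\frac34$. ■

**Remark.** We do not treat $\alpha=\alpha_c$. When $\alpha>\alpha_c$ but (2) fails, Theorem 1(ii) still applies, while for the locking time we prove only $T_n\ge n^{\kappa-o(1)}$.

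## 3 Proof of the Main Results

The letters $c,C$ denote positive constants that depend only on $P$ and $\alpha$ and may vary. We write $\asymp$ for equality up to such factors, $(i,j]$ for an interval of positions, and $I(w)=-\log P(w)$. Multiplying conditional probabilities and using (FM) gives
$$P(uv)\asymp P(u)P(v),\qquad b^{|w|}\le P(w)\le e^{-b|w|}.\tag{3}$$
By sub- and supermultiplicativity, uniformly for bounded $\theta$,
$$\sum_{|w|=k}P(w)^{1-\theta}\asymp e^{k\Lambda(\theta)}.\tag{4}$$
Let $Q_\theta$ be the law on words of a given length that is proportional to $P(w)^{1-\theta}$. Note that $Q_0=P$.

**Lemma 1.** *Let $\theta\in\{-1,0,\kappa\}$, and let a word of length at most $K$ have law $Q_\theta$.*

*(a) Given any prefix, each value of the next symbol has probability at most $1-c$.*

*(b) For $0\le\lambda\le K$, the subword $w$ at a prescribed place satisfies $\big|I(w)-|w|\Lambda'(\theta)\big|\le\lambda$, except with probability $Ce^{-c\lambda^2/K}$.*

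**Proof.** By (3) and (4), the law of such a subword is $\asymp P(w)^{1-\theta}e^{-|w|\Lambda(\theta)}$. So every symbol has conditional probability at least $c$, which gives (a). Also $\mathbf Ee^{sI(w)}\le C\exp\{|w|(s\Lambda'(\theta)+Cs^2)\}$ for $|s|\le1$. Chernoff's bound with $s=\pm c\lambda/K$ gives (b). ∎

### 3.1 A Road-map to the Proof

The threshold has a simple informal explanation. Each of the $V^k$ words of length $k$ has a moment at which it occurs for the second time. The two occurrences agree on $k(1-\alpha)/\alpha$ further symbols to the left with probability about $e^{-h_1k(1-\alpha)/\alpha}$, and then the poll has a single marker. The expected number of these accidents is summable over $k$ exactly when $\alpha<\alpha_c$.

The difficulty is that the text is not distributed according to $P$. We compare it with auxiliary processes that follow the generator until a stopping time and follow $P$ afterwards. Three properties carry the argument.

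- **Averaging** (Section 3.3). While contexts are common, the new bias is at most an average of old biases plus a small error. The errors are summable over doublings of time.
- **Isolation** (Section 3.4). The first matches that produce rare contexts do not interfere with one another.
- **Trapping** (Section 3.5). Under (2), a rare context becomes still rarer as it is copied, so the copying does not stop.

### 3.2 Entrances

For small $x>0$, call $v$ an **entrance** (at level $x$) if $P(\bar v)<x$ and no proper prefix of $v$ has this property. Entrances form a prefix-free set $\mathcal E$, and every infinite sequence begins with one. If $P(W_t)<x$, then the longest repeated suffix at time $t$ begins with an entrance.

Let $\mu_d$ be the law on words $v=u\bar v$ of length $d$ given by $\mu_d(v)=Q_{-1}(u)Q_\kappa(\bar v)$. By (1), (3) and (4), the product of the two normalizing constants is $\asymp1$. Hence
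$$P(v)^2\asymp P(\bar v)^{1+\kappa}\mu_d(v).\tag{5}$$

**Lemma 2.** *Let $\ell=\log(1/x)$ be large. There is $\gamma>0$ such that every entrance satisfies $c\ell\le|v|\le(\ell+C)/(\alpha b)$ and $P(v)\le x^{1+\gamma}$. Moreover,*
$$x^{1+\kappa}e^{-C\sqrt\ell}\le\sum_{v\in\mathcal E}P(v)^2\le C\ell\,x^{1+\kappa}.$$

**Proof.** If $v=v'a$ is an entrance, then $\bar v$ is a suffix of $\overline{v'}a$, so $bx\le P(\bar v)<x$. The bounds on $|v|$ and $P(v)$ now follow from (3). Summing (5) over the possible lengths gives the upper bound.

For the lower bound choose $d$ with $\lceil\alpha d\rceil\Lambda'(\kappa)=\ell+A\sqrt\ell+O(1)$, where $A$ is a large constant. By Lemma 1(b), the words of length $d$ with $\ell<I(\bar v)<\ell+2A\sqrt\ell$ have $\mu_d$-mass at least $\frac12$. By (5), their squared probabilities sum to at least $x^{1+\kappa}e^{-C\sqrt\ell}$. Each of them extends an entrance, and those extending a given entrance $v$ contribute at most $P(v)^2$. ∎

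We shall handle overlapping occurrences in a text $Y$ by the following observation.

**(O)** If the same word begins at positions $i+1$ and $i'+1$, where $i<i'$, then it is a prefix of $(Y_{i+1}^{i'})^\infty$. Given $Y_1^{i'}$, there is thus only one candidate of each length, and only one candidate entrance.

### 3.3 Averaging Property

For a process $Y$, let $q_t$ be the conditional law of $Y_{t+1}$ given $Y_1^t$, and put $g_t=P(\cdot|Y_1^t)$. The quantities $D_t,W_t,\pi_t,e_t$ are functions of the text, so they are defined for $Y$ as well. For $0\le\eta\le b/2$, call $Y$ **$\eta$-faithful** if always $\|q_t-g_t\|_\infty\le\eta$. In that case
$$ce^{-C\eta|y|}P(y)\le\Pr\{Y_{i+1}^{i+|y|}=y\mid Y_1^i\}\le Ce^{C\eta|y|}P(y).\tag{6}$$
Let $N_t(w)$ count the positions $s<t$ at which $w$ ends.

**Lemma 3.** *Let $Y$ be $\eta$-faithful. With probability $1-O(1/M)$, the following hold for all $M/3\le t\le M$ and all nonempty $w$ with $P(w)\ge1/M$.*

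*(a) The counts satisfy*
$$ce^{-C\eta|w|}\frac{MP(w)}{\log M}-C\log M\le N_t(w)\le Ce^{C\eta|w|}MP(w)+C\log^2M.$$
*In particular, every word of length at most $c\log M$ has occurred, so $|W_t|\ge c\log M$.*

*(b) If $N_t(w)>0$, the fraction of these occurrences followed by $a$ differs from $P(a|w)$ by at most*
$$C\sqrt{\frac{\log M}{N_t(w)}}+B\rho^{|w|}+\frac1{N_t(w)}\sum_s\|q_s-g_s\|_\infty,$$
*where $s$ runs over their end positions.*

**Proof.** There are $O(M\log M)$ such words, each of length $O(\log M)$. Split the positions by their residue modulo $|w|$. Within one class the occurrences lie in disjoint blocks, so by (6) their number lies stochastically between two binomial variables. A binomial variable of mean $\mu$ lies in $[\mu/2-C\log M,\,2\mu+C\log M]$ except with probability $M^{-5}$. One class gives the lower bound in (a), and all classes together give the upper bound.

The terms $1\{Y_{s+1}=a\}-q_s(a)$, taken at successive occurrences of $w$, are bounded martingale differences. By Azuma's inequality the first $N$ of them sum to at most $C\sqrt{N\log M}$ in absolute value, except with probability $M^{-5}$. Take a union bound over $w$, $a$ and $N\le M$. Since $|g_s(a)-P(a|w)|\le B\rho^{|w|}$, (b) follows. ∎

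**Proof of Theorem 1(i).** Let $\sigma$ be the first $t\ge n$ with $e_t>\eta$. Let $Y$ agree with $X$ through position $\sigma$ and use $q_t=g_t$ for $t\ge\sigma$. Then $Y$ is $\eta$-faithful.

Take $M=2^jn$ with $j\ge1$, and $x=M^{\delta-1}$. Count disjoint pairs of occurrences by (6) and overlapping pairs by (O). By Lemma 2, the probability that some entrance occurs twice in $Y_1^M$ is at most
$$CM^{C\eta}\log M\,\big(M^2x^{1+\kappa}+Mx^{1+\gamma}\big).$$
Since $\kappa>1$, we can fix $\delta>0$ so that this is $O(M^{-c})$ for all small $\eta$. With probability $1-O(n^{-c})$, therefore, no such repetition occurs and Lemma 3 holds, for all $j$ simultaneously. We work on this event.

Put $e_t=0$ for $t<n$, and $E_j=\max\{e_t:t<2^jn,\ t\le\sigma\}$, so that $E_0=0$. Let $M/2\le t<M$ and $t\le\sigma$. Then $P(W_t)\ge M^{\delta-1}$. For small fixed $\eta$ and large $n$, Lemma 3(a) gives
$$N_t(W_t)\ge M^{\delta/2},\qquad \phi:=\frac{N_{M/2}(W_t)}{N_t(W_t)}\ge M^{-C\eta}.$$
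A fraction $\phi$ of the markers end before $M/2$, so Lemma 3(b) yields
$$e_t\le\phi E_{j-1}+(1-\phi)E_j+C\sqrt{\frac{\log M}{N_t(W_t)}}+2B\rho^{|W_t|}.\tag{7}$$
The last two terms total at most $M^{-c_0}$, with $c_0>0$ independent of $\eta$. If $E_j>E_{j-1}$, apply (7) at a time that attains $E_j$. This gives
$$E_j\le E_{j-1}+M^{C\eta-c_0}.$$
Choose $\eta$ with $C\eta<c_0/2$ and sum over $j$. We obtain $\sup_jE_j=O(n^{-c_0/2})$, which is less than $\eta$ for large $n$. Hence $\sigma=\infty$ and $X=Y$. All conditional probabilities of $Y$ are at least $b/2$, so almost surely it contains every word. ∎

### 3.4 Isolation Property

From now on $\kappa<1$. We set
$$L=\log n,\qquad R=\Big\lceil\frac{5L}{\alpha b}\Big\rceil,\qquad n'=n+\lceil n^{(1+\kappa)/2}\rceil,\qquad J=[3R,\,n-6R].$$
The level will always satisfy $x=n^{-1+o(1)}$, so entrances have length at most $R/4$. Call $Y$ **$H$-tame** if $Y_1^n$ has law $P$ and
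$$\Pr\{Y_{i+1}^{i+|y|}=y\mid Y_1^i\}\le HP(y)\qquad\text{for all } i\text{ and all }|y|\le5R.$$

**Definition 1.** An **encounter** in a text is a pair $i<i'$ such that the same entrance $v$ begins at $i+1$ and at $i'+1$. Its *lag* is $p=i'-i$. It is *maximal* if $i=0$ or $Y_i\ne Y_{i'}$. Two occurrences of a word are *parallel* to the encounter if the first meets $(i,i+|v|]$ and the second is its translate by $p$. The encounter is **isolated** if:

- **(I1)** $i\in J$.
- **(I2)** Any two distinct occurrences of an entrance, one of which lies in $(i'-2R,i'+R]$, are parallel to it.
- **(I3)** Any two occurrences of a word $z$ with $P(z)\le1/n$, one lying in $(i,i+R]$ and the other ending after $n$, are parallel to it.

An encounter that is not isolated remains so when the text is extended.

**Lemma 4.** *Let $Y$ be $H$-tame and fix $n-R\le i'\le n'-2R$. The probability that $Y_1^{n'}$ contains an encounter $(i,i')$ for some $i$ is at most $H^2n^{-\kappa+o(1)}$. The probability that it contains one that is not isolated is at most $H^3n^{-\kappa-c}$.*

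**Proof.** By (O), the indices $i>i'-R$ contribute at most $RHx^{1+\gamma}$ in total. Each other $i$ contributes at most $H^2\sum_vP(v)^2=H^2n^{-1-\kappa+o(1)}$. This proves the first claim. It also disposes of (I1), since only $O(n^{(1+\kappa)/2})$ indices lie outside $J$.

Fix $i\in J$. Call $(i-2R,i+R]$ and $(i'-2R,i'+R]$ the inner windows. Extending each by $R$ on both sides gives two disjoint outer windows. A violation of (I2) or (I3) involves a word $z$ with $cL\le|z|\le R$ that has one occurrence in an inner window. There are two cases.

*The other occurrence misses both inner windows.* Apply tameness to the two windows and to this occurrence. By (3), summing over the contents of the windows gives $CH^2\sum_vP(v)^2$. There are $O(L^2)$ choices of $z$ within them. The extra occurrence contributes a factor $Hn'x^{1+\gamma}$ in (I2) and $H(n'-n)/n$ in (I3). Both factors are at most $Hn^{-c}$.

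*Both occurrences lie in the outer windows.* Fix $d=|v|$. By (3) and (5), the probability that these windows read $y_1vy_2$ and $y_3vy_4$ is at most
$$CH^2x^{1+\kappa}\,\mu_d(v)P(y_1)P(y_2)P(y_3)P(y_4).$$
Under this product law, write one window above the other and reveal the columns from left to right. If the two occurrences start in different columns, each symbol of the one further right must equal a symbol already revealed. If they start in the same column, they avoid $v$, since they are not parallel. Then two conditionally independent symbols must agree in each column. By Lemma 1(a), either event has probability at most $(1-c)^{|z|}\le n^{-c}$. There are $L^{O(1)}$ choices of $d$ and of the occurrences.

Summing over $i\in J$ finishes the proof. ∎

Call a time $t\ge n$ **thin** if $P(W_t)<x$, and **thick** otherwise. At a thin time, the longest repeated suffix and an earlier copy of it give a maximal encounter $(k,t-D_t)$ whose entrance ends by time $t$.

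**Lemma 5.** *Let $(i,i')$ be maximal and isolated, with entrance $v$. If $t\le i'+R$ is thin and $t-D_t\ge i'-2R$, then $D_t=t-i'$ and $t\ge i'+|v|$.*

**Proof.** By (I2), the encounter given by $t$ has the same lag as $(i,i')$, and their entrances overlap. If they started at different positions, the later one would not be maximal. So the two encounters coincide. ∎

### 3.5 Trapping Property

For $i\in J$, let $v_i$ be the entrance that begins at position $i+1$ of the seed. The **weight** of a set $G\subset J$ is $\sum_{i\in G}P(v_i)$. Let $z_{i,j}$ be the suffix of $X_{i+1}^{i+j}$ of length $\lceil\alpha j\rceil$.

**Definition 2.** A word $z$ is **solitary** if $P(z)\le1/n$ and it occurs exactly once in the seed. An index $i\in J$ is a **$\lambda$-trap** if $z_{i,j}$ is solitary for all $|v_i|+\lambda\le j\le R$.

**Lemma 6.** *(a) Whp $J$ has weight at least $nx^{1+\kappa}e^{-C\sqrt L}$.*

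*(b) If $x=e^{-L^{0.8}}/n$, the indices for which $\bar v_i$ is not solitary have expected weight at most $nx^{1+\kappa}e^{-cL^{0.8}}$.*

*(c) If $x=L^5/n$, condition (2) holds and $L^{0.8}\le\lambda\le L$, the indices that are not $\lambda$-traps have expected weight at most $nx^{1+\kappa}e^{-c\lambda^2/L}$.*

**Proof.** (a) Consider the variables $\xi_i=P(v_i)/x^{1+\gamma}\in[0,1]$ for multiples $i\in J$ of $R$. They depend on disjoint blocks, and $\mathbf E[\xi_i|X_1^i]\ge c\sum_vP(v)^2/x^{1+\gamma}$. Let $\mu$ be the sum of these lower bounds, so that $\mu=n^{1+\gamma-\kappa+o(1)}$. From $e^{-\xi}\le1-\xi/2$ we get $\Pr\{\sum\xi_i\le\mu/4\}\le e^{-\mu/4}$. Now use Lemma 2.

(b) Fix $i$ and $d=|v_i|$. The event $X_{i+1}^{i+R}=vy$ contributes to the expected weight the amount
$$P(v)P(vy)\le Cx^{1+\kappa}\mu_d(v)P(y).$$
So it suffices to bound failure probabilities under $\mu_d\times P$. Powers of $L$ will be absorbed by the stated bounds.

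Consider a subword $z$ of $vy$ with $P(z)\le e^{-r}/n$, where $r\ge0$. By (3), requiring another occurrence disjoint from $(i,i+R]$ costs a factor $CnP(z)\le Ce^{-r}$. For an occurrence that meets this window, extend the window by independent $P$-words of length $R$ on both sides, at the cost of a constant factor. Revealing symbols from left to right, as in Lemma 4, bounds its probability by $n^{-c}$. Thus the failure of such subwords to be solitary costs a factor at most
$$L^{O(1)}(e^{-r}+n^{-c}).\tag{8}$$
Taking $z=\bar v_i$ and $r=L^{0.8}$ proves (b).

(c) Put $\beta=h-(1-\alpha)\Lambda'(\kappa)>0$. By Lemma 1(b), outside an event of $\mu_d\times P$-probability $CLe^{-c\lambda^2/L}$, every prefix $w$ of $\bar v$ has $I(w)$ within $\beta\lambda/8$ of $|w|\Lambda'(\kappa)$, and every prefix $w$ of $y$ has $I(w)$ within $\beta\lambda/8$ of $|w|h$.

The word $z_{i,d+k}$ arises from $\bar v$ by appending $k$ symbols of $y$ and then deleting the first $(1-\alpha)k+O(1)$ symbols. Recall that $h\le\Lambda'(\kappa)$. For $k\ge\lambda$, therefore,
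$$I(z_{i,d+k})\ge\log\frac1x+hk-(1-\alpha)k\Lambda'(\kappa)-\frac{3\beta\lambda}8-C\ge L+\frac{\beta\lambda}2.$$
Apply (8) with $r=\beta\lambda/2$. ∎

The next lemma is deterministic. It shows that the text written during copying never supplies a dissenting marker.

**Lemma 7.** *Suppose that $X_1^t$, where $t\ge n$, has no repeated word of length at least $\alpha R$. Suppose that it contains an isolated encounter $(i,i')$ of lag $p$, that $i$ is a $\lambda$-trap, and that $D_t=t-i'\ge|v_i|+\lambda$. Then $X_{s+1}=X_{s+1-p}$ for all $s\ge t$.*

**Proof.** Let $Z$ extend $X_1^t$ so that $Z_s=Z_{s-p}$ for all $s>i'$. Since $D_s$ grows by at most one per step, in $Z$ we have $D_s=s-i'$ for all $s\ge t$. So the context $W_s$ lies in $(i',s]$. It suffices to show that all its markers are followed by $Z_{s+1}$.

Take the context and one marker. Translate each of them repeatedly by $-p$ as long as it starts after $i'$. If the results coincide, both occurrences start after $i$ and differ by a multiple of $p$. They are then followed by the same symbol, as required.

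Otherwise we have two distinct occurrences of $W_s$ that start at or before $i'$. If the later one ended at or after $t$, it would cover $[i',t]$. The earlier one would then contain an earlier copy of $X_{i'}^t$, contradicting $D_t=t-i'$. So both lie in $X_1^{t-1}$. Hence $|W_s|<\alpha R$, so $s-i'<R$ and $W_s=z_{i,s-i'}$ is solitary. One of the two occurrences therefore ends after $n$. By (I3) it is the translate by $p$ of the occurrence in the seed, and so it ends at $s\ge t$. This is a contradiction. ∎

### 3.6 Finishing the Proofs of Theorems 1 and 2

We may assume that $\varepsilon$ is small.

**Loss of accuracy in Theorem 1(ii).** Take $x=e^{-L^{0.8}}/n$, and let $Y$ and $\sigma$ be as in Section 3.3. By (6), $Y$ is $n^{C\eta}$-tame. By Lemma 6(a,b) and Markov's inequality, whp the set $G$ of indices with $\bar v_i$ solitary has weight at least $n^{-\kappa-o(1)}$.

The entrances $v_i$, $i\in G$, are distinct. Given the past, each block of $R$ symbols after the seed therefore begins with one of them with probability at least $n^{-\kappa-C\eta-o(1)}$. If $C\eta<\varepsilon/2$, whp one of them is completed at a time $t\le n+n^{\kappa+\varepsilon}$. By Lemma 4 and a union bound over $i'$, whp the resulting encounter is isolated.

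The context $W_t$ ends with $\bar v_i$, so by (I3) it has a single marker. Then $e_t\ge b>\eta$, whence $\sigma\le t$. Since $X$ and $Y$ agree through $\sigma$, the bias of the generator exceeds $\eta$ by time $t$.

**A second auxiliary process.** For the rest of the proof put
$$x=L^5/n,\qquad\lambda_1=\lceil L^{0.8}\rceil,\qquad\lambda_2=\lceil L^{0.95}\rceil,\qquad m=\lceil n^\kappa e^{L^{0.85}}\rceil.$$
Redefine $\sigma$ as the first $t\ge n$ at which one of the following occurs:

- **(A)** $t$ is thick and $e_t>1/L$;
- **(B)** $t$ is thin, and more than $\lambda_2$ times in $(t-R,t]$ are thin.

Again $Y$ agrees with $X$ through position $\sigma$ and follows $P$ afterwards. At every thick time, $q_t(a)/g_t(a)=1+O(1/L)$. Any $R$ consecutive times include at most $\lambda_2$ thin times before $\sigma$, and at each of these the ratio is at most $1/b$. Hence $Y$ is $H$-tame with $H=Cb^{-5\lambda_2}=n^{o(1)}$.

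**Lemma 8.** *Whp the text $Y_1^{n'}$ has the following properties. No word of length at least $\alpha R$ is repeated. No word with $P(w)<x$ occurs more than $L^6$ times. Every thick time has $e_t\le1/L$.*

**Proof.** By (O) and (3), the first property fails with probability at most $(n')^2He^{-5L}$.

Apply Lemma 3 to the seed, with $M=n$ and $\eta=0$. Its binomial argument, with tameness in place of (6), also shows that whp every $w$ with $P(w)\ge1/n$ ends at no more than $CH(n'-n)P(w)+CL^2$ positions of $[n,n']$. A word with $P(w)<x$ has a suffix with probability in $[cx,x)$, so it occurs $O(L^5)$ times.

If $P(W_t)\ge x$, then $N_n(W_t)\ge cnP(W_t)/L\ge cL^4$. The later markers therefore form a fraction $O(L^{-2})$ of all markers. Also $|W_t|\ge cL$, because all short words occur in the seed. Lemma 3(b) gives $e_t=O(L^{-3/2})$. ∎

**The lower bounds.** By Lemma 4, whp there is no encounter with $n-R\le i'\le n+n^{\kappa-\varepsilon}+R$. By Lemma 8, all times up to $n+n^{\kappa-\varepsilon}+R$ are then thick, have $e_t\le1/L$, and precede $\sigma$. This completes Theorem 1(ii). It also gives $T_n>n^{\kappa-\varepsilon}$, since locking creates a repeated word of length $R$ within $R$ steps. Condition (2) has not been used.

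**The upper bound in Theorem 2.** We show that $T_n\le m$ whp. By Lemma 4, whp every encounter in $Y_1^{n'}$ with $n-R\le i'\le n+m$ is isolated and has $i'\ge n$.

Given the seed, the probability that $v_i$ is written after a position $i'\ge n$ with no thin time in $[i',i'+|v_i|)$ is at most $CP(v_i)$. By Lemma 6(c), the expected number of such events with $i'\le n+m$ and $i\in J$ not a $\lambda_2$-trap is at most
$$Cm\,nx^{1+\kappa}e^{-cL^{0.9}}\to0.\tag{9}$$

*Step 1: whp, if $\sigma\le n+m$, the generator is locked at time $\sigma$.* By Lemma 8, $\sigma$ is of type (B). It gives a maximal encounter $(i,i')$ with $i'=\sigma-D_\sigma>\sigma-R$, and this encounter is isolated. Lemma 5 applies to every thin time in $(\sigma-R,\sigma]$, so all of them are at least $i'+|v_i|$.

This has two consequences. The entrance was written without a thin time, so by (9) $i$ is a $\lambda_2$-trap. And since there are more than $\lambda_2$ of these thin times, $D_\sigma\ge|v_i|+\lambda_2$. Lemma 7 now applies.

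*Step 2: whp $Y$ enters a trap before time $n+m$.* For each $\lambda_1$-trap $i$, let $a_i$ be the first symbol of $\mathcal A$ different from $X_i$, and put
$$f_i=a_i\,X_{i+1}^{i+|v_i|+\lambda_1}.$$
These words have length at most $R$. None is a prefix of another, because entrances are prefix-free and each $f_i$ ends with a solitary word.

Consider the block starts $s=n,n+R,\dots$ with $s+R\le n+m$. Say that the trap $i$ is *blocked* at $s$ if the maximal encounter $(i,s+1)$ is not isolated in the text $Y_1^sf_i$. The process that follows $Y$ through position $s$ and $P$ afterwards is $CH$-tame. Given $Y_1^s$, it writes $f_i$ next with probability at least $cb^{\lambda_1}P(v_i)$. Applying Lemma 4 to this process shows that the blocked traps have expected weight at most $n^{-\kappa-c}$.

Call $s$ *favorable* if $Y_1^s$ has the first two properties of Lemma 8 and the unblocked $\lambda_1$-traps have weight at least $n^{-\kappa}e^{-C\sqrt L}$. This is determined by $Y_1^s$. By Lemma 6(a,c) and Markov's inequality, whp at least half of the block starts are favorable.

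Let $s$ be favorable, let $i$ be unblocked, and put $i'=s+1$. While $f_i$ is being written we have $t-D_t\ge s-D_s>s-R$, so Lemma 5 applies. The first $1+|v_i|$ symbols are therefore written at thick times, and together they have probability at least $cP(v_i)$.

At any later thin time, $D_t=t-i'$, so the seed provides a marker followed by the next symbol of $f_i$. There are at most $L^6+R$ markers in all. At thick times, and at times $t\ge\sigma$, every symbol has probability at least $b/2$. So each of the last $\lambda_1$ symbols has probability at least $L^{-7}$. A favorable block thus begins with an unblocked $f_i$ with conditional probability at least
$$q=n^{-\kappa}\exp(-CL^{0.8}\log L).$$
The probability that half of the blocks are favorable and all of these fail is at most $(1-q)^{\lfloor m/R\rfloor/2}$, which tends to zero.

Finally, let $t\le n+m$ be the time at which such a word $f_i$ is completed. The context ends with a solitary word, so $t$ is thin, and Lemma 5 gives $D_t=t-i'=|v_i|+\lambda_1$. If $\sigma>n+m$, then $X_1^t=Y_1^t$ and Lemma 7 applies. Otherwise Step 1 applies. In both cases $T_n\le m$, and the text is periodic from a position $i+1\le n$ onward. This proves Theorem 2. ∎
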